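\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\dis}{\mathrm{DIS}}
\newcommand{\otil}{\tilde{O}}
\newcommand{\hPr}{\widehat{\Pr}}
\newcommand{\GC}{\textsc{gc}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\Localize}{\textsc{Localize}}

\title{\bf The Price of Parsimony:\\ Labels versus Oracle Calls in Agnostic Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tractable agnostic active learners reach their classifiers through repeated calls to an ERM oracle. We determine what these calls buy. With VC dimension $d$, best error $\nu$, excess error $\eps$ and $\ell$ calls, the minimax number of labels is
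\[
\frac{d\nu}{\eps^2}\Big(\nu+\frac1\ell\Big)+\frac d\eps
\]
up to logarithmic factors. Each factor saved over passive learning thus costs the same factor in calls, until the information-theoretic limit is reached. A bound $\theta$ on the disagreement coefficient does not help until $\ell$ is about $\theta(\nu+\eps)/\eps$. Without noise, about $\theta$ calls are necessary and sufficient for exponential savings. The upper bounds come from proper streaming algorithms whose stream length is the passive sample size, up to logarithms. The lower bounds allow improper outputs, membership queries, and any oracle that returns one classifier per call.
\end{abstract}

\section{Introduction}

How many classifiers must a learner train in order to save labels?

A passive learner trains one. A single call to an empirical risk minimization (ERM) oracle on $\otil(d(\nu+\eps)/\eps^2)$ labeled examples gives excess error $\eps$, where $d$ is the VC dimension and $\nu$ is the error of the best classifier. Disagreement-based active learners \citep{BBL06,DHM07,Hanneke14} reduce the leading term to $\theta d\nu^2/\eps^2$, where $\theta$ is the disagreement coefficient. \citet{Hanneke25} showed that the factor $\theta$ can be removed, which matches the lower bound $d\nu^2/\eps^2$ \citep{Kaariainen06,BDL09}. That result is information-theoretic. Other refined methods work with an explicit list of classifiers \citep{ZC14,PZ23}.

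Algorithms that use only an ERM oracle \citep{BHLZ10,HAHLS15,KZJJ21} call it often. The \textsc{Active Cover} algorithm of \citet{HAHLS15} computes its query probabilities from a \emph{cover}, a list of classifiers returned by the oracle. On a stream of length $n$, it makes one call per example to test for disagreement. Its guarantees for building the cover allow a further $n^{3/2}$ to $n^2$ calls and $n^2$ to $n^4$ unlabeled examples. Those authors propose the size of the cover as a means of trading computation for labels. They also ask for sharper label bounds, and for a method that needs only linearly many unlabeled examples. We know of no earlier result that gives the rate of this trade, or that shows the trade to be unavoidable.

We find the rate. Section~\ref{sec:alg} describes \textsc{Graded Cover} (\GC), and Section~\ref{sec:results} states its guarantees together with matching lower bounds. With $\Lambda:=\theta(\nu+\eps)/\eps$, and ignoring logarithms, the minimax label complexity with $\ell$ calls is
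\begin{equation}\label{eq:summary}
\frac{d\nu^2}{\eps^2}+
\begin{cases}
\dfrac{d\nu}{\ell\eps^2}+\dfrac d\eps, & \ell\ll\Lambda,\\[2mm]
d\Lambda, & \ell\gg d^2\Lambda.
\end{cases}
\end{equation}
The second line already holds for $\ell\gg\Lambda$ if $\nu=0$, or if the oracle accepts one side constraint. In the remaining cases with $\ell\gg\Lambda$, it holds within a factor $d$ in the term $d\Lambda$. The disagreement coefficient therefore acts as a computational threshold. Below $\Lambda$ calls, it does not improve the minimax rate.

The algorithm covers the places where a reference classifier makes mistakes that another classifier could correct. Isolating a noisy region as a union of disagreement sets is an idea of \citet{Hanneke25}. We also use the favorable bias of predicted labels \citep{HAHLS15}, and a control variate in the style of doubly robust estimation \citep{DLL11}. The main obstacle is overfitting. A cover with $k$ members has complexity $kd$, and the labels we can afford pay only for complexity $d$. Section~\ref{sec:cover} removes the extra factor by building the cover in phases of halving length. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.

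The number of oracle calls has been studied for contextual bandits \citep{AHKLLS14}, online learning \citep{HK16,AHR25,AHR26}, robust learning \citep{Montasser26} and semi-supervised learning \citep{DP26}. Our obstruction is particular to active learning. The learner may be told everything about the class on the points it has labeled, and it still needs the oracle to recognize the next point worth labeling.

\section{Preliminaries}\label{sec:prelim}

Let $\cH\subseteq\{\pm1\}^{\cX}$ have VC dimension at most $d\ge1$, and let $(X,Y)$ have an unknown distribution. We make the usual measurability assumptions. Write $\err(h):=\Pr(h(X)\ne Y)$, let $h^*$ minimize it over $\cH$, and put $\reg(h):=\err(h)-\err(h^*)$. For $A\subseteq\cX$ we abbreviate $\Pr(X\in A)$ to $\Pr(A)$. Let $B(R):=\{h\in\cH:\Pr(h(X)\ne h^*(X))\le R\}$, and let $\dis(V)$ be the set of points on which two members of $V$ differ.

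Fix $\eps,\delta\in(0,1/2]$, $\nu\in[0,1/2]$ and $1\le\theta\le1/(\nu+\eps)$. A class and a distribution form an \emph{admissible problem} if $\err(h^*)\le\nu$ and
\begin{equation}\label{eq:theta}
\Pr(\dis(B(R)))\le\theta R\qquad\text{for all }R\ge\nu+\eps .
\end{equation}
Thus $\theta$ bounds the disagreement coefficient at scale $\nu+\eps$ \citep{Hanneke14}. This coefficient is at most the one in \citet{HAHLS15}, which ranges over all $R>0$. The choice $\theta=1/(\nu+\eps)$ makes \eqref{eq:theta} vacuous and gives $\Lambda=1/\eps$.

An \emph{ERM oracle} takes a finite labeled sample with nonnegative weights and returns a member of $\cH$ with least weighted error. The learner may evaluate the returned classifiers anywhere, and has no other access to $\cH$. Given $f\in\cH$, one call optimizes $\sum_iw_i\one(h(x_i)\ne f(x_i))$ for arbitrary real $w_i$, since a sign can be absorbed by flipping a label. Very large weights let the same call enforce $h=f$ on a finite set. A \emph{constrained oracle} can also restrict its search to classifiers that differ from $f$ on at most a given number of points of a given sample. We use a constrained oracle only where we say so.

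A \emph{streaming learner} reads i.i.d.\ examples, and can query a label only when its example arrives. Let $m(\ell)$ be the least $m$ for which some streaming learner, given $d,\nu,\theta,\eps$, has the following property. On every admissible problem, and however the oracle breaks ties, it makes at most $\ell$ calls and $m$ queries, and with probability at least $2/3$ it outputs a classifier with $\reg\le\eps$. The notation $\otil$, $\tilde\Theta$ hides factors polylogarithmic in $d/(\eps\delta)$.

Our algorithms read the stream in disjoint batches. We write $\hPr$ for frequencies in the current batch, and set $\Gamma:=C_0\,d\ln(d/(\eps\delta))$ for a large absolute constant $C_0$. A family of events has \emph{order $k$} if it is indexed by $h_1,\dots,h_k\in\cH$, and membership is a fixed function of $h_1(X),\dots,h_k(X)$, the example and its query coin. This function may depend on earlier batches. Appendix~\ref{app:dev} gives an event $\cE$ of probability at least $1-\delta/2$ on which
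\begin{equation}\label{eq:dev}
\Big|\sqrt{\hPr(A)}-\sqrt{\Pr(A)}\Big|\le\sqrt{k\Gamma/N}
\end{equation}
for every batch, of size $N$ say, and every member $A$ of each family of order $k$ used below. In particular, each of $\hPr(A)$ and $\Pr(A)$ is at most twice the other plus $2k\Gamma/N$.

\section{Algorithm}\label{sec:alg}

Each procedure works relative to a reference classifier $f\in\cH$ and a number $r\ge\err(f)$. Put
\[
\Delta(h):=\{x:h(x)\ne f(x)\},\qquad \|h\|:=r+\Pr(\Delta(h)).
\]
Since labels are binary,
\begin{equation}\label{eq:identity}
\err(h)-\err(f)=\Pr(\Delta(h))-2\Pr\big(X\in\Delta(h),\,Y\ne f(X)\big).
\end{equation}
Only the last term needs labels. Its importance-weighted estimate has small variance as long as the mistakes of $f$ inside $\Delta(h)$ mostly lie where we query often. This leads to the following problem.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
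\textbf{Covering problem.} We are given $V\subseteq\cH$ with $f\in V$, an event $G$, and $\rho\in(0,1]$. Let $\mu(A):=\Pr(X\in A,\,G)$. Find a union $C$ of few sets $\Delta(h)$, $h\in V$, such that
\begin{equation}\label{eq:cp}
\mu(\Delta(h)\setminus C)\le36\rho\|h\|\qquad\text{for all }h\in V.
\end{equation}
\end{minipage}}\end{center}

Section~\ref{sec:cover} gives a solver $\Cover(V,G,\rho,k)$ that makes fewer than $2k$ calls. Algorithm~\ref{alg:gc} runs it at $J$ resolutions. Each successive cover is allowed about twice the mass of the previous one, and is queried half as often. The algorithm also takes a region $D$, outside which it treats $f$ as correct and never queries.

\begin{algorithm}[t]
\caption{\textsc{Graded Cover}, $\GC(f,r,a,J,D)$}\label{alg:gc}
\begin{algorithmic}[1]
\REQUIRE reference $f$, error bound $r$, accuracy $a$, depth $J\ge0$, region $D$.
\STATE Let $G:=\{X\in D,\ Y\ne f(X)\}$. For $j=1,\dots,J$, let $C_j:=\Cover(\cH,G,2^{-j},2^j)$.
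\STATE Let $g(x)$ be the least $j\in\{0,\dots,J-1\}$ with $x\in C_{j+1}$, or $J$ if there is none.
\STATE Read $n:=\lceil2^{18}(J+1)^2\Gamma r/a^2\rceil$ examples. For each, draw $Q_i\sim\mathrm{Bernoulli}(2^{-g(X_i)})$, and query $Y_i$ if $Q_i=1$ and $X_i\in D$.
\STATE With one call, return a minimizer over $\cH$ of
\[
\widehat R(h):=\frac1n\sum_{i=1}^n\one(X_i\in\Delta(h))\Big(1-2\cdot2^{g(X_i)}Q_i\,\one\big(X_i\in D,\ Y_i\ne f(X_i)\big)\Big).
\]
\end{algorithmic}
\end{algorithm}

\paragraph{A learner for any budget $\ell\ge2$.}
Query a batch of $\lceil\Gamma/\eps\rceil$ examples. Let $f$ be an ERM on this batch, and let $r:=2\hPr(f(X)\ne Y)+2\eps$. Take the largest $J\ge0$ with $2^{J+2}-2\le\ell$ and $2^J\le r/\eps$. Output $\GC(f,r,\eps,J,\cX)$.

\paragraph{A learner for large budgets.}
With more calls we can shrink $D$. The procedure $\Localize(f,r,\zeta)$ uses no labels. It sets $\rho:=\zeta/(108r)$, and lets $k$ be the least power of two that is at least $3\theta\rho^{-1}\log_2(4/\eps)$. It then repeats the following $\lceil\log_2(2/(\eps\delta))\rceil$ times: read $\lfloor1/(4r)\rfloor$ examples, let $V$ be the set of classifiers that agree with $f$ on them, and run $\Cover(V,G,\rho,k)$ with $G$ the sure event. It returns the union $D$ of the resulting covers.

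The learner starts with $r=1$ and any $f\in\cH$. While $r\ge4(\nu+\eps)$, it sets
\[
D:=\Localize(f,r,r/16),\qquad f:=\GC(f,r,r/4,0,D),\qquad r:=r/2 .
\]
It then sets $D:=\Localize(f,r,\eps/4)$ and outputs $\GC(f,r,\eps,\lfloor\log_2(r/\eps)\rfloor,D)$.

\section{Generalization, Label Complexity and Oracle Complexity}\label{sec:results}

\subsection{Upper bounds}

Say that a learner is \emph{accurate with $m$ labels} if, with probability at least $1-\delta$, it outputs $\hat h\in\cH$ with $\reg(\hat h)\le\eps$ after reading $\otil(d(\nu+\eps)/\eps^2)$ examples and querying at most $m$ of them. The examples used to build covers are included in both counts.

\begin{theorem}\label{thm:small}
For every $\ell\ge2$, the first learner of Section~\ref{sec:alg} makes at most $\ell$ calls and is accurate with
\[
\otil\Big(\frac{d\nu^2}{\eps^2}+\frac{d\nu}{\ell\eps^2}+\frac d\eps\Big)
\]
labels whenever $\err(h^*)\le\nu$. It does not need to know $\nu$.
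\end{theorem}

\begin{theorem}\label{thm:large}
On every admissible problem, the second learner of Section~\ref{sec:alg} makes $\otil(\Lambda)$ calls and is accurate with $\otil(d\nu^2/\eps^2+d^2\Lambda)$ labels. Variants of it are accurate with $\otil(d\nu^2/\eps^2+d\Lambda)$ labels, using any one of the following:
\begin{enumerate}
\item[(a)] $\otil(\Lambda)$ calls to a constrained oracle;
\item[(b)] $\otil(d^2\Lambda)$ calls to an ERM oracle;
\item[(c)] $\otil(\Lambda)$ calls to an ERM oracle, provided $\nu=0$.
\end{enumerate}
\end{theorem}

\subsection{Lower bounds}

The lower bounds apply to much stronger learners. A \emph{strong learner} knows the marginal distribution, may query any point of $\cX$ at any time, and may output any function. Its oracle is any rule that maps $\cH$ and a message from the learner to one member of $\cH$, possibly at random. This includes constrained oracles and oracles that sample from a version space. The learner is also told, at no cost, the restriction of $\cH$ to the points it has queried.

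\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $\Lambda\ge128$. Suppose a strong learner makes at most $\ell\ge1$ calls and $m$ queries, and has $\reg\le\eps$ with probability at least $2/3$ on every admissible problem. Then
\begin{equation}\label{eq:lb1}
m\ge c\Big(\frac{d\nu^2}{\eps^2}+d\Lambda\Big).
\end{equation}
If moreover $\ell\le c\Lambda/\ln\Lambda$, or if $\Lambda=1/\eps$, then
\begin{equation}\label{eq:lb2}
m\ge c\Big(\frac{d\nu}{\eps^2\,\ell\ln(2\ell)}+\frac d\eps\Big).
\end{equation}
\end{theorem}

The term $d\nu^2/\eps^2$ is the classical bound \citep{Kaariainen06,BDL09}; the dependence on the oracle is in \eqref{eq:lb2}. These three theorems, with passive ERM for $\ell=1$, give \eqref{eq:summary}. We record two special cases.

\begin{corollary}[Arbitrary distributions]\label{cor:vc}
Let $\eps\le1/128$, and place no restriction on the disagreement coefficient. Then for every $\ell\ge1$,
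\[
m(\ell)=\tilde\Theta\Big(\frac{d\nu}{\eps^2}\Big(\nu+\frac1\ell\Big)+\frac d\eps\Big).
\]
\end{corollary}

When $\eps\le\nu^2$ and $\ell\le1/\nu$, this says that calls times labels equals the passive sample size. In general, about $1+\min\{1/\nu,\nu/\eps\}$ calls are necessary and sufficient to come within logarithms of $m(\infty)$. For a passive sample size $n=d(\nu+\eps)/\eps^2$, this number is largest when $\eps\approx\nu^2$, where it is about $(n/d)^{1/3}$.

\begin{corollary}[Realizable case]
Let $\nu=0$ and $\theta\ge128$. With $c\theta/\ln\theta$ calls, $\Omega(d/\eps)$ labels are necessary, as in passive learning. With $\otil(\theta)$ calls, $\otil(d\theta)$ labels suffice. No number of calls brings this below $\Omega(d\theta)$.
\end{corollary}

\section{Efficient construction of a cover}\label{sec:cover}

The natural solver is greedy: it repeatedly asks the oracle for the classifier with the most uncovered mass, less a price. If all $k$ steps use one batch, the cover may contain the sampled points of some $\Delta(h)$ while missing most of that set. Uniform convergence rules this out only with a batch $k$ times larger, and a fresh batch for every step is just as expensive.

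The overfitting is small, however, when averaged over $k/2$ competing classifiers. So a second batch can repair it in $k/2$ steps, a third can repair the second in $k/4$ steps, and so on. Algorithm~\ref{alg:cover} follows this plan.

\begin{algorithm}[t]
\caption{$\Cover(V,G,\rho,k)$, where $k=2^L$ and $L\ge1$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE Read $\lceil\Gamma/r\rceil$ unlabeled examples, and use them to fix the prices $\pi(h):=3\rho\big(r+\hPr(\Delta(h))\big)$.
\STATE Set $C:=\emptyset$, $\xi:=1/(3L)$ and $N:=\lceil\Gamma/(\xi^2\rho r)\rceil$. Write $k_p:=k/2^p$ and $s_p:=1+3p\xi$.
\FOR{phase $p=0,\dots,L-1$}
\STATE Read $N$ examples, querying only the labels needed to evaluate $G$. Let $\hat\mu(A):=\hPr(X\in A,\,G)$.
\FOR{at most $k_p$ steps}
\STATE With one call, find $h\in V$ maximizing $\hat\mu(\Delta(h)\setminus C)-(s_p+\xi)^2\pi(h)$.
\STATE If the maximum is positive, \emph{accept} $h$ and set $C:=C\cup\Delta(h)$. Otherwise end the phase.
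\ENDFOR
\ENDFOR
\RETURN $C$.
\end{algorithmic}
\end{algorithm}

For a list $I$ of classifiers, possibly with repetitions, write $\Delta(I):=\bigcup_{h\in I}\Delta(h)$ and $\pi(I):=\sum_{h\in I}\pi(h)$.

\begin{theorem}\label{thm:cover}
Algorithm~\ref{alg:cover} makes at most $2k-2$ calls and reads $O(L^3\Gamma/(\rho r))$ examples. Suppose $\cE$ holds, and that every list of $k$ members of $V$ has a nonempty sublist $I$ with
\begin{equation}\label{eq:sparse}
\mu(\Delta(I))\le\rho\sum_{h\in I}\|h\| .
\end{equation}
Then the output satisfies \eqref{eq:cp}, and $\Pr(C)\le L\,(2\mu(\cX)/\rho+r)$.
\end{theorem}

\begin{proof}
The counts of calls and examples are immediate. By \eqref{eq:dev} on the first batch, $\|h\|$ and $r+\hPr(\Delta(h))$ are within a factor $3$ of each other. Hence, for all $h$,
\begin{equation}\label{eq:price}
\rho\|h\|\le\pi(h)\le9\rho\|h\|,\qquad \Gamma/N\le\xi^2\rho r\le\xi^2\pi(h).
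\end{equation}
Let $C^p$ be the value of $C$ after $p$ phases. We prove the following by induction on $p$.
\begin{quote}
$(*_p)$ Every list of $k_p$ members of $V$ has a nonempty sublist $I$ with $\mu(\Delta(I)\setminus C^p)\le s_p^2\,\pi(I)$.
\end{quote}
The case $p=0$ follows from \eqref{eq:sparse} and \eqref{eq:price}. Assume $(*_p)$, and note that $C^p$ is fixed before the batch of phase $p$ is read.

Suppose this phase accepts $k_p$ classifiers, and let $I$ be the sublist of them given by $(*_p)$. The newly covered parts of the accepted sets are disjoint, so $\hat\mu(\Delta(I)\setminus C^p)>(s_p+\xi)^2\pi(I)$. But the event in question belongs to a family of order $|I|$, so \eqref{eq:dev} and \eqref{eq:price} give
\[
\sqrt{\hat\mu(\Delta(I)\setminus C^p)}\le s_p\sqrt{\pi(I)}+\sqrt{|I|\Gamma/N}\le(s_p+\xi)\sqrt{\pi(I)}.
\]
This is a contradiction. The phase therefore ends with a maximum that is not positive:
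\begin{equation}\label{eq:stop}
\hat\mu(\Delta(h)\setminus C^{p+1})\le(s_p+\xi)^2\pi(h)\qquad\text{for all }h\in V.
\end{equation}

Now let $I$ be any list of $k_{p+1}$ members of $V$. The set $\Delta(I)\setminus C^{p+1}$ is determined by $C^p$, by $I$, and by the classifiers accepted in this phase. Pad the latter to $k_p$ with copies of $f$, for which $\Delta(f)=\emptyset$. The resulting family has order $k_p+k_{p+1}=3|I|$. Summing \eqref{eq:stop} over $I$ and applying \eqref{eq:dev} gives
\[
\sqrt{\mu(\Delta(I)\setminus C^{p+1})}\le(s_p+\xi)\sqrt{\pi(I)}+\sqrt{3|I|\Gamma/N}\le(s_p+3\xi)\sqrt{\pi(I)} .
\]
This proves $(*_{p+1})$. Since $k_L=1$ and $s_L=2$, statement $(*_L)$ says that $\mu(\Delta(h)\setminus C)\le4\pi(h)\le36\rho\|h\|$ for all $h\in V$.

Finally, the price of an accepted classifier is less than the empirical mass it newly covers. The prices accepted in one phase therefore sum to at most $\hat\mu(\cX)\le2\mu(\cX)+\rho r$. Since $\Pr(\Delta(h))\le\pi(h)/\rho$, the bound on $\Pr(C)$ follows.
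\end{proof}

\section{Analysis of the upper bounds}\label{sec:upper}

\subsection{Framework}

We work on the event $\cE$. The event that an example is queried has order one. So the number of queries in a batch is at most twice its conditional expectation plus $2\Gamma$. There are polylogarithmically many batches, and it suffices to bound these expectations.

\begin{proposition}\label{prop:gc}
Let $f\in\cH$, $\err(f)\le r$, $\eps\le a\le r$, $2^J\le r/a$ and $\Pr(\Delta(h^*)\setminus D)\le a/4$. Then $\GC(f,r,a,J,D)$ returns $\hat h$ with $\reg(\hat h)\le a$. It makes at most $2^{J+2}-3$ calls and reads $\otil(dr/a^2)$ examples. Its number of queries is
\[
\otil\Big(\frac{dr^2}{a^2}+\Pr(D)\,\frac{dr}{2^Ja^2}\Big).
\]
\end{proposition}

\begin{proof}
Here $\mu(\cX)\le\err(f)\le r$ and $\|h\|\ge r$. So with $\rho=2^{-j}$ and $k=2^j$, every list of length $k$ satisfies \eqref{eq:sparse}. Theorem~\ref{thm:cover} gives
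\begin{equation}\label{eq:levels}
\mu(\Delta(h)\setminus C_j)\le36\cdot2^{-j}\|h\|\quad\text{for all }h\in\cH,\qquad\Pr(C_j)\le3j2^jr .
\end{equation}
This also holds for $j=0$ with $C_0:=\emptyset$.

\emph{Costs.} The number of calls is at most $1+\sum_{j=1}^J(2^{j+1}-2)\le2^{J+2}-3$. The covers read $\otil(d2^J/r)$ examples and query only those in $D$. Since $2^J\le r/a$, we have $2^J/r\le r/(2^Ja^2)$. In the last batch, the probability of a query is at most
\[
\sum_{j<J}2^{-j}\Pr(C_{j+1})+2^{-J}\Pr(D)\le3J(J+1)r+2^{-J}\Pr(D).
\]
Multiplying by $n=\otil(dr/a^2)$ gives the stated costs.

\emph{Bias.} The mean of $\widehat R(h)$ is $R(h):=\Pr(\Delta(h))-2\mu(\Delta(h))$. By \eqref{eq:identity},
\[
R(h)=\err(h)-\err(f)+2\Pr\big(X\in\Delta(h)\setminus D,\ Y\ne f(X)\big).
\]
The last term is nonnegative for all $h$, and is at most $a/2$ for $h^*$. Thus
\begin{equation}\label{eq:bias}
\reg(h)\le R(h)-R(h^*)+a/2 .
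\end{equation}

\emph{Deviation.} For $0\le j\le J$, let $A_j(h)$ be the event that $X\in\Delta(h)$, $g(X)=j$, $Q=1$ and $G$ all hold. Then
\[
\widehat R(h)=\hPr(\Delta(h))-2\sum_{j=0}^J2^j\,\hPr(A_j(h)).
\]
A point with $g(x)=j$ lies outside $C_j$, so \eqref{eq:levels} gives $\Pr(A_j(h))\le36\cdot4^{-j}\|h\|$. Let $\alpha:=\sqrt{\Gamma/n}$. For families of order one, \eqref{eq:dev} implies $|\hPr(A)-\Pr(A)|\le2\alpha\sqrt{\Pr(A)}+\alpha^2$. Therefore
\[
|\widehat R(h)-R(h)|\le26(J+1)\alpha\sqrt{\|h\|}+2^{J+2}\alpha^2\le\frac a{16}\sqrt{\frac{\|h\|}r}+\frac a{2^{16}},
\]
where we used $\alpha\le a/(512(J+1)\sqrt r)$ and $2^J\le r/a$. Since $\err(h^*)\le\err(f)\le r$, we have $\|h\|\le r+\err(f)+\err(h)\le3r+\reg(h)$. With $\sqrt{3+u}\le2+u$ and $a\le r$, this yields
\[
|\widehat R(h)-R(h)|\le a/7+\reg(h)/16 .
\]
Apply this to $\hat h$ and $h^*$, and use $\widehat R(\hat h)\le\widehat R(h^*)$ in \eqref{eq:bias}. We obtain $\reg(\hat h)\le2a/7+\reg(\hat h)/16+a/2$, and so $\reg(\hat h)\le a$.
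\end{proof}

\begin{proposition}\label{prop:loc}
Consider an admissible problem. Let $f\in\cH$, $\max\{\err(f),\nu+\eps\}\le r\le1$ and $\eps/8\le\zeta\le r$. Choose $\rho$, $k$ and $G$ as in \Localize.
\begin{enumerate}
\item[(i)] For any $V\ni f$, the call $\Cover(V,G,\rho,k)$ uses $\otil(\theta r/\zeta)$ oracle calls and $\otil(d/\zeta)$ unlabeled examples. Its output has $\Pr(\Delta(h)\setminus C)\le\zeta$ for every $h\in V$ with $\Pr(\Delta(h))\le2r$.
\item[(ii)] Outside a further event of probability at most $\eps\delta/2$, the output of $\Localize(f,r,\zeta)$ has $\Pr(\Delta(h^*)\setminus D)\le\zeta$ and $\Pr(D)\le10\Gamma\theta r$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use throughout that $\Pr(\Delta(h^*))\le\err(f)+\nu\le2r$.

(i) Sort a list of $k$ classifiers by the integer $i\ge0$ with $2^ir\le\|h\|<2^{i+1}r$. At most $\log_2(4/\eps)$ values of $i$ occur, so one value is shared by a sublist $I$ with $|I|\ge3\theta/\rho$. The members of $I$, and $f$, lie in $B(3\cdot2^ir)$. By \eqref{eq:theta},
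\[
\Pr(\Delta(I))\le3\theta2^ir\le\rho\sum_{h\in I}\|h\| .
\]
So Theorem~\ref{thm:cover} applies. If $\|h\|\le3r$, the right side of \eqref{eq:cp} is at most $108\rho r=\zeta$.

(ii) In each repetition, independently, $h^*\in V$ with probability at least $1-2r/(4r)=1/2$. So except with probability $\eps\delta/2$, this happens at least once, and (i) gives the first claim. By \eqref{eq:dev}, every $h\in V$ has $\Pr(\Delta(h))\le\Gamma/\lfloor1/(4r)\rfloor\le8\Gamma r$ if $r\le1/4$. The bound $8\Gamma r$ is trivial if $r>1/4$. Hence $D\subseteq\dis(B(10\Gamma r))$, and \eqref{eq:theta} gives the second claim.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By \eqref{eq:dev} on the first batch, $\err(f)\le r$. Also $\hPr(f(X)\ne Y)\le\hPr(h^*(X)\ne Y)\le2\nu+2\eps$, so $2\eps\le r\le4\nu+6\eps$. Proposition~\ref{prop:gc} applies with $a=\eps$ and $D=\cX$. The total number of calls is at most $2^{J+2}-2\le\ell$, whether or not $\cE$ holds. Since $J$ is maximal, $2^{-J}\le\max\{8/\ell,2\eps/r\}$. The number of labels is therefore $\otil(d/\eps+dr^2/\eps^2+dr/(\ell\eps^2))$, which is the stated bound.
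\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\Localize\ is run at most $1/\eps$ times, so the total failure probability, including that of $\cE$, is at most $\delta$.

The loop maintains $\max\{\err(f),\nu+\eps\}\le r$. Indeed, by Propositions~\ref{prop:gc} and~\ref{prop:loc}, the new classifier has error at most $\nu+r/4\le r/2$. Each pass makes $\otil(\theta)$ calls, reads $\otil(d/r)$ examples, and queries $\otil(d+d\Pr(D)/r)$ labels.

After the loop, $r<4(\nu+\eps)$. The final step returns a classifier with $\reg\le\eps$. It makes $\otil(\theta r/\eps)=\otil(\Lambda)$ calls, reads $\otil(dr/\eps^2)$ examples, and queries $\otil(dr^2/\eps^2+d\Pr(D)/\eps)$ labels. Consequently, if $\Pr(D)\le\kappa\theta r$ at every stage for some $\kappa\ge1$, the total number of labels is
\begin{equation}\label{eq:kappa}
\otil(d\nu^2/\eps^2+\kappa d\Lambda).
\end{equation}
Taking $\kappa=10\Gamma$ proves the first statement.

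(a) In \Localize, run \Cover\ once, on the class $V_0:=\{h:\hPr(\Delta(h))\le6r\}$ defined by $\lceil\Gamma/r\rceil$ fresh unlabeled examples. A constrained oracle optimizes over $V_0$. By \eqref{eq:dev}, $h^*\in V_0$, and every $h\in V_0$ has $\Pr(\Delta(h))\le14r$. So $V_0\subseteq B(16r)$, and \eqref{eq:kappa} holds with $\kappa=16$.

(b) If $d\nu^2/\eps^2\ge d^2\Lambda$, the first statement suffices. Otherwise, keep \Localize\ unchanged, but run \GC\ with $D':=D\cap\dis(V_0)$, where $V_0$ is as in (a). Since $f,h^*\in V_0$, we have $\Delta(h^*)\setminus D'=\Delta(h^*)\setminus D$. Also $\Pr(D')\le16\theta r$, so \eqref{eq:kappa} holds with $\kappa=16$.

As in \citet{DHM07}, one call tests whether $x\in\dis(V_0)$: minimize $\hPr(\Delta(h))-2\cdot\one(x\in\Delta(h))$, and check whether the minimizer lies in $V_0$ and differs from $f$ at $x$. We run this test only on examples that we would query if $D'$ were $D$. The cost calculation in Proposition~\ref{prop:gc} bounds their number by \eqref{eq:kappa} with $\kappa=10\Gamma$, which in this case is $\otil(d^2\Lambda)$.

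(c) Let $V$ be the set of classifiers consistent with all queried labels, as in \citet{CAL94}. It contains $h^*$, and an ERM oracle optimizes over it. Suppose $V\subseteq B(r)$ with $r>\eps$, as holds initially with $r=1$. Pick $f\in V$ with one call, and let $D$ be the cover of Proposition~\ref{prop:loc}(i) for $\zeta=r/8$. Then $\Pr(D)\le\theta r$. Outside $D$, each $h\in V$ differs from $h^*$ on mass at most $2\zeta=r/4$.

Read $\lceil4\Gamma/r\rceil$ examples and query those in $D$. By \eqref{eq:dev}, each surviving classifier differs from $h^*$ on mass at most $r/4$ inside $D$. So now $V\subseteq B(r/2)$. This pass costs $\otil(\theta)$ calls, $\otil(d\theta)$ labels and $\otil(d/r)$ examples. After $\lceil\log_2(1/\eps)\rceil$ passes, output any member of $V$.
\end{proof}

\section{Analysis of the lower bounds}\label{sec:lower}

\subsection{A hard family of problems}

Fix an integer $M\ge8$ and a bias $\gamma\in(0,1/2]$. Put $w:=4\eps/(\gamma d)$ and $\beta:=dMw=4\eps M/\gamma$. We require
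\begin{equation}\label{eq:feasible}
\beta\le\Lambda\eps/2,\qquad\text{and either }\gamma=1/2\text{ or }\beta\le\nu/2 .
\end{equation}
Let $X$ be uniform on a set $\cX$ of $S$ points. Assign each point independently to a \emph{cell}. The cell is each of the \emph{blocks} $(i,j)\in[d]\times[M]$ with probability $w$, and is the \emph{background} with probability $1-\beta$. The blocks with first index $i$ form \emph{group} $i$.

For $u\in[M]^d$, let $h_u$ be positive exactly on the blocks $(i,u_i)$, and let $\cH:=\{h_u:u\in[M]^d\}$. A shattered set has no background point and at most one point in each group. So the VC dimension is at most $d$.

Draw $\sigma\in[M]^d$ uniformly. Give each point a permanent label, independently of the others. The label is $-1$ in the background. In block $(i,j)$ it is $+1$ with probability $1/2+\gamma$ if $j=\sigma_i$, and with probability $1/2-\gamma$ otherwise.

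We let $S\to\infty$ with all other parameters, including $m$, fixed. With probability $1-o(1)$, every block has mass between $0.9w$ and $2w$. Then $\Pr(\dis(\cH))\le2\beta\le\theta(\nu+\eps)$. Also $\err(h_\sigma)$ is zero if $\gamma=1/2$, and is at most $2\beta\le\nu$ otherwise. So the problem is admissible with probability $1-o(1)$.

Take a learner as in Theorem~\ref{thm:lower}, and tell it the cell of every point it queries. This determines the restriction of $\cH$ to those points. We may assume that it never repeats a query, and that it halts within both budgets on every sequence of answers. The class $\cH$ is independent of $\sigma$, so the oracle knows about $\sigma$ only what the learner tells it.

Let $K:=\lfloor1/(512\gamma^2)\rfloor$. A block becomes \emph{heavy} when its $(K+1)$-st point is queried. Let $Z_i$ be the final number of heavy blocks in group $i$, and let $Z:=\sum_iZ_i$. The first lemma is a change of measure of the kind used for best-arm identification \citep{MT04}.

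\begin{lemma}[Many blocks must be heavy]\label{lem:heavy}
For all large $S$, $\E Z\ge dM/64$.
\end{lemma}

\begin{proof}
Let $\hat h$ be the output. Let $\hat\sigma_i$ index the block of group $i$ in which $\hat h$ has the largest fraction of positive predictions, with ties broken by index.

We first show that $\hat\sigma$ is often correct. Let $\overline{\err}$ denote the error when labels are redrawn, given the cells and $\sigma$. Conditionally on the cells, $\sigma$ and the whole run, the unqueried labels are independent and have their original laws. By Hoeffding's inequality, $\err-\overline{\err}$ tends to zero in probability for both $\hat h$ and $h_\sigma$.

Under $\overline{\err}$, every disagreement with $h_\sigma$ costs at least $2\gamma$ per unit of mass. If $\hat\sigma_i\ne\sigma_i$, then the fractions of the blocks $(i,\sigma_i)$ and $(i,\hat\sigma_i)$ on which $\hat h\ne h_\sigma$ sum to at least one. Such a group therefore costs at least $2\gamma\cdot0.9w=7.2\eps/d$. With probability at least $2/3-o(1)$ we have $\err(\hat h)\le\err(h_\sigma)+\eps$, and at most $d/6$ groups have $\hat\sigma_i\ne\sigma_i$. Since $\frac23\cdot\frac56>\frac12$, for large $S$ we get
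\begin{equation}\label{eq:correct}
\frac1d\sum_{i=1}^d\Pr(\hat\sigma_i=\sigma_i)\ge\frac12 .
\end{equation}

Fix $i$. Let $F_i$ be the event that block $(i,\sigma_i)$ is among the first $\lfloor M/8\rfloor$ blocks of its group to become heavy, or that it never becomes heavy and $\hat\sigma_i=\sigma_i$. Then $\hat\sigma_i=\sigma_i$ implies $F_i$ or $Z_i>M/8$.

Consider a null experiment in which block $(i,\sigma_i)$ also has positive rate $1/2-\gamma$. There, the cells and the run are independent of $\sigma_i$. So $F_i$ has probability at most $(M/8+1)/M\le1/4$.

To compare the two experiments, generate the labels of each block from an i.i.d.\ sequence, in the order in which its points are queried. If $K\ge1$, then $\gamma\le1/4$, and the two label laws have Kullback--Leibler divergence at most $16\gamma^2$. By Pinsker's inequality, the first $K$ labels of block $(i,\sigma_i)$ can be coupled to agree except with probability $\sqrt{8K\gamma^2}\le1/8$. This is trivial if $K=0$. Let the experiments share all other randomness. When the coupling succeeds, the runs coincide until that block becomes heavy, so $F_i$ holds in both or in neither.

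Hence $\Pr(F_i)\le3/8$. By \eqref{eq:correct}, the average of $\Pr(Z_i>M/8)$ over $i$ is at least $1/8$, and the lemma follows.
\end{proof}

An oracle answer displays one block from each group, and the learner can then aim its queries at those blocks. The oracle's choice among classifiers may also leak information about the other blocks. The next lemma bounds both effects.

\begin{lemma}[Few calls make few blocks heavy]\label{lem:blind}
$\E Z\le d\ell(1+\ln M)+1024\gamma^2\beta m$.
\end{lemma}

\begin{proof}
Fix a sequence $\mathbf u=(u^1,\dots,u^\ell)$ of elements of $[M]^d$. It \emph{names} the at most $d\ell$ blocks $(i,u^t_i)$. Consider the scripted run in which the $t$-th call is answered by $h_{u^t}$, whatever the learner asks. Let $T_{\mathbf u}$ be the number of points this run queries in unnamed blocks. All scripted runs share their cells, labels and learner's coins with the real run.

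Condition on $\sigma$, on the coins, and on the contents and labels of the named blocks. This fixes every scripted answer. The remaining points have independent cells and labels, and each lies in a block with probability at most $\beta$. So, given the past, each query adds to $T_{\mathbf u}$ with probability at most $\beta$. It follows that
\[
\E e^{T_{\mathbf u}}\le(1+(e-1)\beta)^m\le e^{2\beta m}.
\]
There are $M^{d\ell}$ scripts, so Jensen's inequality gives
\[
\E\max_{\mathbf u}T_{\mathbf u}\le\ln\sum_{\mathbf u}\E e^{T_{\mathbf u}}\le d\ell\ln M+2\beta m .
\]
The real run coincides with one of the scripted runs. Each of its heavy blocks is named by that script or contributes at least $K+1$ to $T_{\mathbf u}$. Thus $Z\le d\ell+\max_{\mathbf u}T_{\mathbf u}/(K+1)$. To finish, use $1/(K+1)\le\min\{1,512\gamma^2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We always have $Z\le m/(K+1)\le512\gamma^2m$. If $M\ge256\,\ell\ln M$, then the first term in Lemma~\ref{lem:blind} is at most $dM/128$. Combining each of these facts with Lemma~\ref{lem:heavy}, we find that every pair $(M,\gamma)$ satisfying \eqref{eq:feasible} gives
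\begin{align}
m&\ge2^{-15}\,dM/\gamma^2, \label{eq:always}\\
m&\ge2^{-19}\,d/(\gamma\eps)\qquad\text{if }M\ge256\,\ell\ln M. \label{eq:fewcalls}
\end{align}

\emph{Clean blocks.} Take $\gamma=1/2$ and $M=\lfloor\Lambda/16\rfloor\ge8$. Then $\beta=8\eps M\le\Lambda\eps/2$, so \eqref{eq:feasible} holds. Now \eqref{eq:always} gives $m=\Omega(d\Lambda)$. If $\ell\le2^{-13}\Lambda/\ln\Lambda$, then \eqref{eq:fewcalls} gives $m=\Omega(d/\eps)$. If $\Lambda=1/\eps$, that bound is the same as $\Omega(d\Lambda)$.

\emph{Noisy blocks.} For $8\le M\le\nu/(16\eps)$, take $\gamma=8\eps M/\nu\le1/2$. Then $\beta=\nu/2\le\Lambda\eps/2$, so \eqref{eq:feasible} holds.

If $\nu\ge128\eps$, then $M=8$ in \eqref{eq:always} gives $m=\Omega(d\nu^2/\eps^2)$. Otherwise this bound follows from $m=\Omega(d\Lambda)$. This proves \eqref{eq:lb1}.

Finally let $M=\lceil512\,\ell\ln(512\,\ell)\rceil$, which satisfies $M\ge256\,\ell\ln M$. If $M\le\nu/(16\eps)$, then \eqref{eq:fewcalls} gives $m=\Omega(d\nu/(M\eps^2))$. Otherwise $d\nu/(M\eps^2)\le16d/\eps$, and the same bound follows from $m=\Omega(d/\eps)$. This proves \eqref{eq:lb2}. \qed

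\section{Conclusion}

A learner that reaches its class only through an oracle must pay for label savings with calls. Up to logarithms, $\ell$ calls divide the passive label complexity by $\ell$, until it reaches $d\nu^2/\eps^2+d/\eps$. Going further with the help of a small disagreement coefficient takes about $\theta(\nu+\eps)/\eps$ calls. Proper streaming algorithms attain these rates on a stream of essentially passive length.

Several questions remain. We have not optimized the logarithms, and Theorem~\ref{thm:large} takes bounds on $\nu$ and $\theta$ as input. For an unconstrained oracle, with noise and with $\Lambda\ll\ell\ll d^2\Lambda$, we locate the lower-order term only between $d\Lambda$ and $d^2\Lambda$. Our lower bounds are for the worst class of a given dimension, and a learner that knows the geometry of its class can avoid them. They also count every classifier that the learner consults. They therefore do not limit the number of \emph{online} oracles, whose classifiers change after each example, in methods such as the online variant of \citet{HAHLS15}.

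\appendix

\section{Deviation bound}\label{app:dev}

We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[see][Theorem~5.1]{BBL05}.

\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a family of events with growth function $\Pi$, and let $\hPr$ be the empirical measure of $N$ i.i.d.\ draws. Put $b:=2\sqrt{(\ln\Pi(2N)+\ln(8/\delta'))/N}$. With probability at least $1-\delta'$, every $A\in\mathcal A$ satisfies
\[
\Pr(A)-\hPr(A)\le b\sqrt{\Pr(A)}\qquad\text{and}\qquad\hPr(A)-\Pr(A)\le b\sqrt{\hPr(A)} .
\]
\end{lemma}

Dividing by $\sqrt{\Pr(A)}+\sqrt{\hPr(A)}$, when this is nonzero, shows that the two square roots differ by at most $b$. By Sauer's lemma, a family of order $k$ has $\Pi(2N)\le(2N+1)^{dk}$.

We apply Lemma~\ref{lem:vc} to each batch, conditionally on the earlier ones. Since $\theta\le1/\eps$, there is an absolute constant $C_1$ such that a run needs at most $(\eps\delta)^{-C_1}$ applications and every batch has size at most $\Gamma\eps^{-C_1}$. Take $\delta':=(\delta/2)(\eps\delta)^{C_1}$. If $C_0$ is large enough, then
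\[
4\big(d\ln(2N+1)+\ln(8/\delta')\big)\le\Gamma
\]
for all these batch sizes, and hence $b\le\sqrt{k\Gamma/N}$. A union bound gives \eqref{eq:dev} with probability at least $1-\delta/2$.

\end{document}
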